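# Deterministic Budget Feasible Mechanisms for Submodular Valuations in Large Crowds: Ratio 2 in Polynomial Time and e/(e−1) without a Time Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**—A crowdsensing platform with a fixed budget recruits users whose costs are private. Its valuation is a non-decreasing submodular function. Song, Shah-Mansouri, and Wong gave the approximation ratio $\frac{e}{e-1}\min\{\frac2\theta,5-2\theta\}$ for this problem, where the crowd factor $\theta$ is close to 1 when every single user contributes little. We propose a deterministic polynomial-time mechanism that is truthful, individually rational, and budget feasible, and has ratio $\frac{7-3\theta}{2}$. This is smaller by a factor of at least $\frac e{e-1}$ for every $0<\theta<1$. It tends to 2 in large crowds, which improves the ratio 2.58 of Jalaly and Tardos for deterministic polynomial-time mechanisms. We also give a deterministic mechanism, not running in polynomial time, whose ratio tends to $\frac{e}{e-1}$. This limit is optimal even among randomized mechanisms. Neither mechanism has a constant ratio on instances dominated by one user.

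**Index Terms**—Budget feasible mechanism, submodular valuation, large market, derandomization, crowdsensing.

## I. INTRODUCTION

A mobile crowdsensing platform buys measurements from smartphone users. Measurements overlap, so their value has diminishing returns. The users know their own costs and may misreport them. The platform therefore needs an auction in which honest bidding is a dominant strategy and the payments fit within its budget.

Song, Shah-Mansouri, and Wong [1] studied this problem through the *crowd factor* $\theta=1-V^{\max}/V(\mathcal S)$. Here $V^{\max}$ is the largest value of a single user and $V(\mathcal S)$ is the value of the winners. Their main theorem [1, Theorem 5] states that their deterministic polynomial-time mechanism, ABSee, has approximation ratio

$$\min\left\{\frac{2e}{\theta(e-1)},\ \frac{(5-2\theta)e}{e-1}\right\}.\tag{1}$$

As $\theta\to1$, this tends to about 3.16. Jalaly and Tardos [2] lowered the limit to 2.58. Anari, Goel, and Nikzad [3] obtained the limit 2 in exponential time, and showed that no mechanism has a limit below $\frac e{e-1}\approx1.58$.

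Two questions about deterministic mechanisms remain. Is exponential time needed for the ratio 2? Can a deterministic mechanism for submodular valuations go below 2 at all? We answer both.

- *Ratio 2 in polynomial time*: We propose AuditGreedy, which is deterministic, truthful, individually rational, and budget feasible. It uses polynomially many value queries. On every instance, the optimal value is at most $2V(\mathcal S)+\frac32V^{\max}$. Its ratio is thus $\frac{7-3\theta}2$ (Theorem 5).
- *A monotone budget check*: The payment to a greedy winner is governed by the greedy run without that winner, and this run depends on the other bids in a non-monotone way. We show how to check the budget against all these runs without harming truthfulness. No estimate of the optimal value from an approximation algorithm is needed.
- *Optimal ratio without a time limit*: We propose a second deterministic mechanism, PriceTable, with the same incentive and budget properties. Its ratio is $\frac e{e-1}(1+32\sqrt{1-\theta})^2$ (Theorem 7). Hence, when computation is unrestricted, randomization does not improve the worst-case ratio in the large-crowd limit.

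Section II reviews earlier work and Section III gives the model. AuditGreedy is described in Section IV and analyzed in Section V. Section VI treats PriceTable, and Section VII concludes.

## II. RELATED WORK

Singer [4] introduced budget feasible mechanisms, and Chen *et al.* [5] obtained the randomized ratio $\frac{5e}{e-1}$ for non-decreasing submodular valuations. With no assumption on the crowd, Balkanski *et al.* [6] gave a deterministic polynomial-time mechanism with ratio 4.75. Han and Lu [7] recently reached 3.796.

For large crowds, Anari *et al.* [3] obtained $\frac e{e-1}$ for additive valuations, using randomization when the users are indivisible. For submodular valuations, they obtained 3 in polynomial time and 2 in exponential time.

The work closest to AuditGreedy is [2]. Its mechanism accepts a user who passes two tests. The first compares the marginal contribution per bid with the value collected so far. The second caps the collected value using an $r$-approximation of the optimum. The resulting ratio is $1+r$, so polynomial time gives $1+\frac e{e-1}$. We keep this two-test structure, and the direct comparison with the optimum from [2, Lemma 3.2]. Our contribution is the cap, which avoids the factor $r$. Table I compares the guarantees.

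**TABLE I. Deterministic mechanisms for non-decreasing submodular valuations**

| Mechanism | Ratio in the large-crowd limit | Polynomial time |
|---|---|---|
| [7] | 3.796 (on all instances) | Yes |
| ABSee [1] | $\frac{2e}{e-1}\approx3.16$ | Yes |
| [3] | 3 | Yes |
| [2] | $1+\frac e{e-1}\approx2.58$ | Yes |
| **AuditGreedy** | **2** | Yes |
| [3] | 2 | No |
| **PriceTable** | $\frac e{e-1}\approx1.58$ (optimal) | No |

PriceTable builds on several existing ideas. Selecting candidates and then running an additive mechanism on them is the approach of Bei *et al.* [8]; see also [9]. The selection objective, a logarithm of value minus cost, is not ours. We know it from the line of work on compensation design begun in [10], and a logarithmic potential also sets the prices in [7]. Our price distribution is a one-parameter variant of the one in [3]. The table is built with Blackwell's approachability argument [11] and the rounding method of Beck and Fiala [12]. Derandomizing an auction by making each price a function of the other bids goes back to Aggarwal *et al.* [13].

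## III. SYSTEM MODEL

### A. Auction Framework

The users form the set $\mathcal N=\{1,\dots,N\}$, where $N>1$. User $j$ has a private cost $c_j>0$ and submits a bid $b_j>0$. The platform has budget $G>0$. It selects a set of winners $\mathcal S$ and pays $p_j$ to winner $j$, whose utility is $p_j-c_j$. The other users receive nothing and have utility zero.

The valuation $V$ is public and is accessed through value queries. It is non-decreasing and submodular, and $V(\emptyset)=0$. The quality-aware valuation of [1] is one example. We write

$$V_j(\mathcal A)=V(\mathcal A\cup\{j\})-V(\mathcal A),\qquad V^{\max}=\max_{j\in\mathcal N}V(\{j\}),$$

and assume $V^{\max}>0$. The marginal contribution $V_j(\mathcal A)$ is non-increasing in $\mathcal A$, is at most $V^{\max}$, and is zero for $j\in\mathcal A$. For all sets $\mathcal O$ and $\mathcal A$,

$$V(\mathcal O)\le V(\mathcal A)+\sum_{j\in\mathcal O}V_j(\mathcal A).\tag{2}$$

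### B. Problem Formulation

We consider four properties.

- **Computational Efficiency:** The mechanism uses polynomially many value queries and arithmetic operations.
- **Truthfulness:** Bidding $c_j$ maximizes the utility of user $j$, whatever the other bids are.
- **Individual Rationality:** A truthful user never has negative utility.
- **Budget Feasibility:** The payments sum to at most $G$ for every bid vector.

The benchmark is

$$\mathrm{opt}=\max\Big\{V(\mathcal O):\ \mathcal O\subseteq\mathcal N,\ \sum_{j\in\mathcal O}c_j\le G\Big\}.$$

The approximation ratio bounds $\mathrm{opt}/V(\mathcal S)$ under truthful bids. As in [1], the crowd factor of an outcome with $V(\mathcal S)>0$ is

$$\theta=1-\frac{V^{\max}}{V(\mathcal S)}.\tag{3}$$

## IV. THE AUDITED GREEDY MECHANISM

This section gives the winner selection rule and the payment rule of AuditGreedy, followed by an example. We rely on Myerson's characterization [14].

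**Proposition 1.** *Suppose that, with the other bids fixed, a winner who lowers its bid remains a winner. Suppose also that each winner is paid its threshold, i.e., the supremum of its winning bids. Then the mechanism is truthful.*

The *density* of user $j$ with respect to a set $\mathcal A$ is

$$d_j(\mathcal A)=\frac{G\,V_j(\mathcal A)}{b_j}.$$

The *greedy order* of $\mathcal U\subseteq\mathcal N$ lists all users of $\mathcal U$. Each step appends the unlisted user of largest density with respect to the users already listed, with ties going to the smaller index.

Let $x_1,\dots,x_N$ be the greedy order of $\mathcal N$, and let $\mathcal S_i=\{x_1,\dots,x_i\}$ and $\mathcal S_0=\emptyset$. For $0\le k\le N-1$, let $\mathcal Q^j_k$ be the set of the first $k$ users in the greedy order of $\mathcal N\setminus\{j\}$.

**Lemma 1.** *Let $l\in\mathcal U$. The users before $l$ in the greedy order of $\mathcal U$ form a prefix of the greedy order of $\mathcal U\setminus\{l\}$. The length of this prefix is non-decreasing in $b_l$.*

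*Proof.* See Appendix A. ∎

Set $\Delta=\frac32V^{\max}$. For a user $j$ and a set $\mathcal A$, define

$$R_j(\mathcal A)=\max\Big\{V(\mathcal A)+\Delta,\ \max_{i\ne j}d_i(\mathcal A)\Big\}.\tag{4}$$

For a fixed $\mathcal A$, this number does not depend on $b_j$.

We will see that winner $j$ is paid at most $G/\min_kR_j(\mathcal Q^j_k)$ per unit of marginal contribution. The budget is therefore respected if the collected value is capped at $\min_{j,k}R_j(\mathcal Q^j_k)$. However, a change in the bid of user $l$ can reorder the runs without other users, and so move this cap in either direction. We remove this effect by including every position that $l$ could take in those runs.

**Definition 1.** *The audit family $\mathcal H_l$ of user $l$ consists of the following pairs.*

1. *The pairs $(l,\mathcal Q^l_k)$ for $0\le k\le N-1$.*
2. *For each $j\ne l$ and each $0\le k\le N-2$, the pairs $(j,\mathcal A)$ where $\mathcal A$ is a prefix, possibly empty, of the following list. Take the first $k$ users of the greedy order of $\mathcal N\setminus\{j,l\}$. Append $l$. Then append the remaining users of $\mathcal N\setminus\{j,l\}$ by the greedy rule.*

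*The cap of user $l$ is*

$$T_l=\min_{(j,\mathcal A)\in\mathcal H_l}R_j(\mathcal A),\tag{5}$$

*where all densities are evaluated at the submitted bids, including $b_l$.*

**Lemma 2.** *For every user $l$:*

*(i) $\mathcal H_l$ does not depend on $b_l$, and $T_l$ is non-increasing in $b_l$;*

*(ii) $T_l\le R_j(\mathcal Q^j_k)$ for all $j$ and $k$.*

*Proof.* The lists in Definition 1 are built without reading $b_l$. For a fixed pair, $R_j(\mathcal A)$ is non-increasing in $b_l$. This proves (i).

For (ii), we show that $(j,\mathcal Q^j_k)\in\mathcal H_l$. This holds by definition for $j=l$. For $j\ne l$, apply Lemma 1 with $\mathcal U=\mathcal N\setminus\{j\}$. It shows that the greedy order of $\mathcal N\setminus\{j\}$ is one of the lists in Definition 1. ∎

*Winner selection:* User $x_i$ wins if and only if both of the following hold:

$$d_{x_i}(\mathcal S_{i-1})\ge V(\mathcal S_{i-1})+\Delta,\tag{6}$$

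$$V(\mathcal S_i)\le T_{x_i}.\tag{7}$$

The sets $\mathcal S_i$ include losers. The caps differ between users, so the winners need not form a prefix.

*Payment determination:* Fix a winner $l$ and an index $k$ with $V_l(\mathcal Q^l_k)>0$. Let $i$ be the user that follows $\mathcal Q^l_k$ in the greedy order of $\mathcal N\setminus\{l\}$. Define

$$\beta_k=\frac{b_i\,V_l(\mathcal Q^l_k)}{V_i(\mathcal Q^l_k)},\qquad \rho_k=\frac{G\,V_l(\mathcal Q^l_k)}{V(\mathcal Q^l_k)+\Delta},\qquad X_k=V(\mathcal Q^l_k\cup\{l\}).$$

We set $\beta_k=\infty$ if there is no such $i$ or if $V_i(\mathcal Q^l_k)=0$.

Call $(j,\mathcal A)\in\mathcal H_l$ *critical* if $V(\mathcal A)+\Delta<X_k$ and $d_n(\mathcal A)<X_k$ for every $n\notin\{j,l\}$. Assign to a critical pair the number $0$ if $j=l$, and the number $GV_l(\mathcal A)/X_k$ otherwise. Let $\sigma_k$ be the least assigned number, or $\infty$ if no pair is critical.

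A pair that is not critical has $R_j(\mathcal A)\ge X_k$ for every $b_l$. A critical pair has $R_j(\mathcal A)\ge X_k$ exactly when $b_l$ is at most its number. Therefore,

$$T_l\ge X_k\iff b_l\le\sigma_k.\tag{8}$$

None of $\beta_k,\rho_k,\sigma_k$ depends on $b_l$. The payment is

$$p_l=\max_{k:\ V_l(\mathcal Q^l_k)>0}\ \min\{\beta_k,\rho_k,\sigma_k\}.\tag{9}$$

This is the threshold formula of [4], with a third term for the cap.

**Algorithm 1: AuditGreedy**

1. Compute the greedy order $x_1,\dots,x_N$.
2. For each user $l$, build $\mathcal H_l$ and compute $T_l$ from (5).
3. Let $\mathcal S$ be the set of users that satisfy (6) and (7).
4. Pay each $l\in\mathcal S$ according to (9).

As an example, let $V(\mathcal A)=|\mathcal A|$, $G=30$, and $\mathbf b=(2,3,4,6,10)$. Then $\Delta=1.5$, and the densities are $15,10,7.5,5,3$. Users 1 to 4 pass (6), and user 5 fails it.

If $|\mathcal A|\le2$, then at least two users lie outside $\mathcal A\cup\{j\}$, so $R_j(\mathcal A)\ge5$. If $|\mathcal A|\ge3$, then $R_j(\mathcal A)\ge4.5$. Every cap is thus at least 4.5, and $\mathcal S=\{1,2,3,4\}$. For each winner, the maximum in (9) occurs at $k=3$, where $(\beta_3,\rho_3,\sigma_3)=(10,\frac{20}3,7.5)$. The total payment is $\frac{80}3<G$.

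## V. MECHANISM ANALYSIS

We first establish the four properties of Section III. We then discuss the crowd factor and derive the approximation ratio.

### A. Properties of AuditGreedy

**Theorem 1.** *AuditGreedy is computationally efficient.*

*Proof.* Each family $\mathcal H_l$ comes from $O(N^2)$ lists. A list, together with the densities of all users at all its prefixes, takes $O(N^2)$ queries and operations. There are $O(N^3)$ pairs. For each pair, we store $V(\mathcal A)$, $V_l(\mathcal A)$, and the largest density of a user outside $\{j,l\}$. Then $T_l$ and each of the at most $N$ numbers $\sigma_k$ take $O(N^3)$ operations. The total over all users is $O(N^5)$. ∎

**Theorem 2.** *AuditGreedy is truthful.*

*Proof.* Fix the bids of all users except $l$. By Lemma 1, the users before $l$ form a set $\mathcal Q^l_k$. Conditions (6) and (7) then read

$$d_l(\mathcal Q^l_k)\ge V(\mathcal Q^l_k)+\Delta,\qquad V(\mathcal Q^l_k\cup\{l\})\le T_l.\tag{10}$$

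Both inequalities remain true if $k$ decreases, because $V$ is non-decreasing and submodular. Both remain true if $b_l$ decreases, by the definition of density and Lemma 2(i). A lower bid does not increase $k$. Hence a winner who lowers its bid still wins.

It remains to show that (9) is the threshold. Suppose that $l$ wins with bid $z$ and is listed right after $\mathcal Q^l_k$. The first inequality in (10) gives $V_l(\mathcal Q^l_k)>0$ and $z\le\rho_k$. The greedy rule gives $z\le\beta_k$, and (8) gives $z\le\sigma_k$. Thus $z\le p_l$.

Conversely, let $0<z<p_l$. Then $z<\min\{\beta_k,\rho_k,\sigma_k\}$ for some $k$ with $V_l(\mathcal Q^l_k)>0$. At bid $z$, the inequalities (10) hold for this $k$. Since $z<\beta_k$, user $l$ is listed right after $\mathcal Q^l_{k'}$ for some $k'\le k$. So (10) holds for $k'$, and $l$ wins. Proposition 1 now applies. ∎

**Theorem 3.** *AuditGreedy is individually rational.*

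*Proof.* A winner is paid the supremum of its winning bids, which is at least the bid it submitted. A loser has utility zero. ∎

Budget feasibility rests on the following bound.

**Lemma 3.** *For every winner $x_i$ and every user $l$,*

$$p_{x_i}\le \frac{G\,V_{x_i}(\mathcal S_{i-1})}{T_l}.$$

*Proof.* See Appendix B. ∎

**Theorem 4.** *AuditGreedy is budget feasible.*

*Proof.* Assume $\mathcal S\ne\emptyset$, and let $l=x_h$ be the last winner in the greedy order. By Lemma 3 and condition (7) for $l$,

$$\sum_{j\in\mathcal S}p_j\le\frac G{T_l}\sum_{i=1}^hV_{x_i}(\mathcal S_{i-1})=\frac{G\,V(\mathcal S_h)}{T_l}\le G.\qquad∎$$

The budget argument in [1] uses an inequality saying that deleting a winner lowers the value of the greedy solution by at most $V^{\max}$. The proof above needs no such stability property.

### B. Crowd Factor

The crowd factor depends on the winners, so two mechanisms may have different crowd factors on the same instance. To compare them, we substitute (3). For $0<\theta<1$, the ratio (1) bounds $\mathrm{opt}$ by

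$$\frac e{e-1}\min\left\{\frac{2V(\mathcal S)^2}{V(\mathcal S)-V^{\max}},\ 3V(\mathcal S)+2V^{\max}\right\}\ \ge\ \frac e{e-1}\big(2V(\mathcal S)+2V^{\max}\big).\tag{11}$$

We also use $\lambda=V^{\max}/\mathrm{opt}$, which depends only on the instance. The large-market limit of [2], [3] is $\lambda\to0$. Theorems 5 and 7 show that $\lambda\to0$ implies $\theta\to1$ for both of our mechanisms.

### C. Approximation Ratio Analysis

The audit family may contain many sets that no actual greedy run produces. The next lemma shows that they do no harm, since it holds for every set.

**Lemma 4.** *Under truthful bids, every user $j$ and every $\mathcal A\subseteq\mathcal N$ satisfy*

$$2R_j(\mathcal A)\ge\mathrm{opt}+\tfrac12V^{\max}.$$

*Proof.* Let $\mathcal O$ be optimal and write $R=R_j(\mathcal A)$. By (4), we have $V(\mathcal A)\le R-\Delta$, and $V_i(\mathcal A)\le Rc_i/G$ for $i\ne j$. By (2),

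$$\mathrm{opt}\le V(\mathcal A)+V_j(\mathcal A)+\sum_{i\in\mathcal O\setminus\{j\}}V_i(\mathcal A)\le(R-\Delta)+V^{\max}+R.$$

Substituting $\Delta=\frac32V^{\max}$ gives the claim. ∎

**Theorem 5.** *For every non-decreasing submodular valuation with $V(\emptyset)=0$, the winners of AuditGreedy under truthful bids satisfy*

$$\mathrm{opt}\le2V(\mathcal S)+\tfrac32V^{\max}.\tag{12}$$

*Hence its approximation ratio is at most $\frac{7-3\theta}2$ whenever $V(\mathcal S)>0$, and at most $\frac4{2-3\lambda}$ whenever $\lambda<\frac23$.*

*Proof.* If every user wins, then $V(\mathcal S)\ge\mathrm{opt}$. Otherwise, let $x_i$ be the first loser in the greedy order. Then $\mathcal S_{i-1}\subseteq\mathcal S$, so $V(\mathcal S_{i-1})\le V(\mathcal S)$.

*Case 1: $x_i$ fails (6).* User $x_i$ has the largest density with respect to $\mathcal S_{i-1}$. Thus every user $j$ has $V_j(\mathcal S_{i-1})\le(V(\mathcal S_{i-1})+\Delta)\,c_j/G$. Applying (2) to an optimal set gives

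$$\mathrm{opt}\le2V(\mathcal S_{i-1})+\Delta.$$

*Case 2: $x_i$ fails (7).* By Lemma 4 and (5),

$$\mathrm{opt}+\tfrac12V^{\max}\le2T_{x_i}<2V(\mathcal S_i)\le2V(\mathcal S_{i-1})+2V^{\max}.$$

Both cases give (12). The two ratios follow by substituting $V^{\max}=(1-\theta)V(\mathcal S)$ and $V^{\max}=\lambda\,\mathrm{opt}$, respectively. ∎

By (11), this improves (1) by a factor of at least $\frac e{e-1}$ for every $0<\theta<1$. The ratio is below the limit 2.58 of [2] as soon as $\mathrm{opt}\ge7V^{\max}$.

The limit 2 is exact for AuditGreedy. Take $V(\mathcal A)=|\mathcal A|$ and $k\ge2$. Let $k$ users cost $\frac G{k(k+1)}$ each, and let $k$ others cost $\frac G{k+1}$ each. Then $\mathrm{opt}=2k$, but the second group has density $k+1$ and fails (6).

## VI. THE OPTIMAL RATIO WITHOUT A TIME LIMIT

We now drop computational efficiency and allow exact real arithmetic.

### A. The PriceTable Mechanism

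Define

$$K=\frac{e-1}{e-2}<2.4,\qquad \varphi(c)=\int_0^1e^{-cu}\,du\quad(c\ge0).$$

The function $\varphi$ is convex, decreasing, and $\frac12$-Lipschitz. It equals $(1-e^{-c})/c$ for $c>0$.

For $0<\varepsilon\le\frac19$, let $L=\lfloor1/\varepsilon\rfloor$ and $\delta=\frac5{2L}$, so that $\delta\le3\varepsilon$. Let $Y=\{\delta,2\delta,\dots,L\delta\}$ and $Y_0=Y\cup\{0\}$. The next lemma provides a table in which each user's price depends only on the other users' costs.

**Lemma 5.** *Let $0<\varepsilon\le\frac19$, and let $a_1,\dots,a_n\in(0,\varepsilon^2]$ sum to 1. There are functions $\pi_j:Y^{n-1}\to Y_0$ with the following property. For every $\mathbf y\in Y^n$, the set $\mathcal W=\{j:y_j\le\pi_j(\mathbf y_{-j})\}$ satisfies*

$$\sum_{j\in\mathcal W}a_j\pi_j(\mathbf y_{-j})\le1,\qquad\sum_{j\in\mathcal W}a_j\ge\varphi\Big(\sum_{j=1}^na_jy_j\Big)-17\varepsilon.$$

*Proof.* See Appendix C. ∎

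We fix one such table for each choice of $\varepsilon$ and weights, independently of the bids.

**Algorithm 2: PriceTable**

1. Choose the candidate set $\mathcal C\subseteq\mathcal N$ that maximizes
$$V(\mathcal C)\exp\Big(-\frac1{KG}\sum_{j\in\mathcal C}b_j\Big).\tag{13}$$
Break ties by a fixed order on the subsets.
2. Set $\varepsilon=\sqrt{V^{\max}/V(\mathcal C)}$. If $\varepsilon>\frac19$, select nobody and stop.
3. For $j\in\mathcal C$, set $a_j=V_j(\{i\in\mathcal C:i<j\})/V(\mathcal C)$. Let $y_j$ be $b_j/(Ga_j)$ rounded up to $Y$.
4. Take the table for $\varepsilon$ and $(a_j)_{j\in\mathcal C}$. Candidate $j$ wins if $b_j\le Ga_j\pi_j(\mathbf y_{-j})$.
5. Pay each winner its threshold.

We check that these steps are well defined. Since $V^{\max}>0$, we have $V(\mathcal C)>0$. The weights sum to 1, and submodularity gives

$$V(\mathcal A)\ge V(\mathcal C)\sum_{j\in\mathcal A}a_j\qquad\text{for all }\mathcal A\subseteq\mathcal C.\tag{14}$$

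In particular, $a_j\le\varepsilon^2\le\frac1{81}$. Comparing $\mathcal C$ with $\mathcal C\setminus\{j\}$ in (13) and using (14) gives $e^{-b_j/(KG)}\ge1-a_j$. Hence

$$0<\frac{b_j}G\le K\ln\frac1{1-a_j}\le\frac{Ka_j}{1-a_j}\le\frac52a_j.\tag{15}$$

So $a_j>0$, and the rounding in Step 3 is possible.

### B. Analysis of PriceTable

**Theorem 6.** *PriceTable is truthful, individually rational, and budget feasible.*

*Proof.* Fix all bids except $b_j$. Changing $b_j$ multiplies (13) by one common factor for the sets containing $j$, and leaves it unchanged for the other sets. This factor decreases in $b_j$. So a candidate who lowers its bid remains a candidate, and $\mathcal C$ is the same for all bids at which $j\in\mathcal C$.

For these bids, $\varepsilon$, the weights, the table, and $\mathbf y_{-j}$ are also the same. The price in Step 4 is therefore fixed, and a winner who lowers its bid still wins. Proposition 1 gives truthfulness, and threshold payments are individually rational.

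The threshold of a winner is at most $Ga_j\pi_j(\mathbf y_{-j})$. Since $\pi_j$ takes values in $Y_0$, the test in Step 4 is equivalent to $y_j\le\pi_j(\mathbf y_{-j})$. The winners are thus the set $\mathcal W$ of Lemma 5, and their payments sum to at most $G$. ∎

**Theorem 7.** *For every non-decreasing submodular valuation with $V(\emptyset)=0$, the winners of PriceTable under truthful bids satisfy*

$$\mathrm{opt}\le\frac e{e-1}\Big(\sqrt{V(\mathcal S)}+32\sqrt{V^{\max}}\Big)^2.$$

*Hence its approximation ratio is at most $\frac e{e-1}(1+32\sqrt{1-\theta})^2$ whenever $V(\mathcal S)>0$. This bound tends to $\frac e{e-1}$ as $\lambda\to0$.*

*Proof.* Let $c=\sum_{j\in\mathcal C}c_j/G$ and $U=V(\mathcal C)\varphi(c)$. We compare $U$ first with $\mathrm{opt}$ and then with $V(\mathcal S)$.

The function $\psi(t)=e^{t/K}\varphi(t)=\int_0^1e^{t(1/K-u)}du$ is convex, and

$$\psi'(1)=e^{1/K}\left(\frac{1-1/e}K-\Big(1-\frac2e\Big)\right)=0.$$

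Thus $\psi(c)\ge\psi(1)=e^{1/K}(1-1/e)$. Comparing $\mathcal C$ with an optimal set in (13) gives $V(\mathcal C)e^{-c/K}\ge\mathrm{opt}\cdot e^{-1/K}$. Multiplying these two inequalities, we obtain

$$U\ge(1-1/e)\,\mathrm{opt}.\tag{16}$$

Next, we show that

$$V(\mathcal S)\ge U-32\sqrt{UV^{\max}}.\tag{17}$$

If $\varepsilon>\frac19$, then $U\le V(\mathcal C)<81V^{\max}$, and the right side is negative.

Otherwise, $\sum_ja_jy_j\le c+3\varepsilon$. Lemma 5, (14), and the Lipschitz bound on $\varphi$ give

$$V(\mathcal S)\ge V(\mathcal C)\big(\varphi(c)-19\varepsilon\big)=U-19\sqrt{V(\mathcal C)V^{\max}}.$$

By (15), $c\le\frac52$, so $\varphi(c)\ge\varphi(\frac52)>0.36$. Hence $\sqrt{V(\mathcal C)}\le\sqrt U/0.6$, which proves (17).

Finally, (17) says that $\sqrt U\,(\sqrt U-32\sqrt{V^{\max}})\le V(\mathcal S)$. This implies $\sqrt U\le\sqrt{V(\mathcal S)}+32\sqrt{V^{\max}}$. Combining it with (16) proves the theorem. ∎

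Anari *et al.* [3, Section 6] proved that no truthful, individually rational, budget feasible mechanism has a ratio below $\frac e{e-1}$ as $\lambda\to0$. Their bound holds even for randomized mechanisms and additive valuations. The limit in Theorem 7 is therefore optimal.

Submodularity was used only to obtain non-negative weights that sum to 1 and satisfy (14). Such weights exist for every fractionally subadditive (XOS) valuation. With these weights in Step 3, Theorems 6 and 7 hold for that larger class.

## VII. CONCLUSION

We gave two deterministic budget feasible mechanisms for non-decreasing submodular valuations. AuditGreedy runs in polynomial time and has ratio $\frac{7-3\theta}2$, which tends to 2 in large crowds. PriceTable attains the optimal limit $\frac e{e-1}$. It does not run in polynomial time, and its bound improves on that of AuditGreedy only for very large crowds.

We leave open whether a deterministic polynomial-time mechanism can have a limit below 2. It would also be useful to reduce the $O(N^5)$ running time of AuditGreedy, and to combine its guarantee with a small constant ratio on instances dominated by one user.

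## APPENDIX

### A. Proof of Lemma 1

Let $\mathcal P_0\subset\mathcal P_1\subset\cdots$ be the prefixes of the greedy order of $\mathcal U\setminus\{l\}$. They do not depend on $b_l$. Say that $l$ *prevails* at $\mathcal P_k$ if no user follows $\mathcal P_k$ in this order, or if the greedy rule at $\mathcal P_k$ prefers $l$ to the user that follows.

Until $l$ is listed, the greedy orders of $\mathcal U$ and $\mathcal U\setminus\{l\}$ make the same choices. Hence $l$ is listed right after the first prefix at which it prevails. Lowering $b_l$ does not reduce any density of $l$ and changes no other density. So $l$ still prevails wherever it did before. ∎

### B. Proof of Lemma 3

Let $j=x_i$, and let $z\ge b_j$ be any winning bid of $j$. By Lemma 1, the users before $j$ at bid $z$ form a set $\mathcal Q=\mathcal Q^j_k$ that contains $\mathcal S_{i-1}$.

The greedy rule selects $j$ at $\mathcal Q$, and the users in $\mathcal Q$ have density zero. Thus $GV_j(\mathcal Q)/z\ge d_n(\mathcal Q)$ for every $n\ne j$. Condition (6) gives $GV_j(\mathcal Q)/z\ge V(\mathcal Q)+\Delta$. By (4),

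$$\frac{G\,V_j(\mathcal Q)}z\ge R_j(\mathcal Q^j_k).$$

The right side does not depend on the bid of $j$, so we may evaluate it at the submitted bids. By Lemma 2(ii), it is at least $T_l$. Submodularity gives $V_j(\mathcal Q)\le V_j(\mathcal S_{i-1})$. Hence $z\le GV_j(\mathcal S_{i-1})/T_l$. Taking the supremum over $z$ proves the lemma. ∎

### C. Proof of Lemma 5

We first construct random prices and then round them.

*Step 1: A known cost distribution.* Let $y$ be a random element of $Y$ with mean $c>0$. We show that some random price $\pi\in Y_0$, independent of $y$, satisfies

$$\mathbb E\big[\pi\mathbf 1\{y\le\pi\}\big]\le1,\qquad\Pr[y\le\pi]\ge\varphi(c).\tag{18}$$

Let $P=\Lambda(1-e^{-cu})$, where $u$ is uniform on $[0,1]$ and independent of $y$. The quantity $\mathbb E[P\mathbf 1\{y\le P\}]$ is continuous in $\Lambda>0$. It tends to $0$ as $\Lambda\to0$ and to $\infty$ as $\Lambda\to\infty$. Choose $\Lambda$ so that it equals 1.

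For a fixed $y$, we have

$$\mathbb E_u\big[(\Lambda-P)\mathbf 1\{y\le P\}\big]\ge\frac{\Lambda(1-e^{-c})-y}c.$$

Indeed, if $y=\Lambda(1-e^{-cu_0})$ with $u_0\in[0,1]$, then both sides equal $\int_{u_0}^1\Lambda e^{-cu}du$. Otherwise, the right side is negative.

Averaging over $y$ gives $\Lambda\Pr[y\le P]-1\ge\Lambda\varphi(c)-1$. Let $\pi$ be the largest element of $Y_0$ that is at most $P$. This preserves the event $y\le P$ and does not increase the price. Thus (18) holds.

*Step 2: Random prices for an arbitrary cost vector.* Let $\mathcal B=[0,1]\times[0,\frac52]^2$, whose diameter is less than 4. Define

$$g(\pi,y)=\big(\mathbf 1\{y\le\pi\},\ \pi\mathbf 1\{y\le\pi\},\ y\big)\in\mathcal B,$$

$$\mathcal T=\{(v,s,c)\in\mathcal B:\ v\ge\varphi(c),\ s\le1\}.$$

The set $\mathcal T$ is non-empty, compact, and convex. By Step 1, for every distribution of $y$ there is a distribution of $\pi$ with $\mathbb Eg(\pi,y)\in\mathcal T$.

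For $\xi\in\mathbb R^3$, apply the minimax theorem to the finite game with payoff $\langle\xi,g(\pi,y)\rangle$. It gives a distribution $D(\xi)$ on $Y_0$ such that

$$\big\langle\xi,\ \mathbb E_{\pi\sim D(\xi)}\,g(\pi,y)\big\rangle\le\max_{t\in\mathcal T}\langle\xi,t\rangle\qquad\text{for all }y\in Y.\tag{19}$$

Fix such a $D(\xi)$, and fix a maximizer $t(\xi)$ of the right side.

Given $\mathbf y\in Y^n$, start from $\xi_0=0$. For $j=1,\dots,n$, set

$$D_j=D(\xi_{j-1}),\quad t_j=t(\xi_{j-1}),\quad g_j=\mathbb E_{\pi\sim D_j}\,g(\pi,y_j),\quad\xi_j=\xi_{j-1}+a_j(g_j-t_j).$$

The distribution $D_j$ depends only on $y_1,\dots,y_{j-1}$. By (19), $\langle\xi_{j-1},g_j-t_j\rangle\le0$. Hence $\|\xi_j\|^2\le\|\xi_{j-1}\|^2+16a_j^2$. Since $\sum_ja_j^2\le\varepsilon^2$, we get $\|\xi_n\|\le4\varepsilon$.

It follows that $\sum_ja_jg_j$ is within distance $4\varepsilon$ of the point $\sum_ja_jt_j\in\mathcal T$. We call its first coordinate the *value* at $\mathbf y$ and its second coordinate the *spending* at $\mathbf y$. Its third coordinate is $\bar y=\sum_ja_jy_j$. The spending is at most $1+4\varepsilon$. Since $\varphi$ is $\frac12$-Lipschitz, the value is at least $\varphi(\bar y)-6\varepsilon$.

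After all the $D_j$ have been defined, modify each of them by replacing the price with 0 with probability $9\varepsilon$. The price 0 is never accepted, so value and spending are both multiplied by $1-9\varepsilon$. As the value was at most 1, every $\mathbf y$ now has

$$\text{value}\ge\varphi(\bar y)-15\varepsilon,\qquad\text{spending}\le1-5\varepsilon.\tag{20}$$

*Step 3: Rounding.* Call a pair $(j,\mathbf y_{-j})$ a *line*. Step 2 assigns a probability vector on $Y_0$ to each line. A line belongs to exactly $L$ cost vectors, one for each $y_j\in Y$. The value and the spending at $\mathbf y$ are linear functions of the probability vectors on its $n$ lines.

A line is *open* if its probability vector has at least two positive entries. A cost vector is *guarded* if more than $2L$ of its lines are open.

Suppose that $F>0$ lines are open. Counting incidences shows that fewer than $F/2$ cost vectors are guarded. Consider perturbations that change only positive entries of open lines and sum to zero on each line. They form a space of dimension at least $F$. Preserving the value and the spending at every guarded vector imposes fewer than $F$ homogeneous linear equations. Hence a non-zero perturbation preserves all of them.

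Move along this perturbation until some positive entry becomes zero, and repeat. Zero entries stay zero, so the process ends with no open line. Each line then carries a single price, which defines $\pi_j(\mathbf y_{-j})$.

Fix $\mathbf y$. Its value and spending do not change while it is guarded. From the first moment at which it is not guarded, at most $2L$ of its lines ever change. Each line contributes between $0$ and $\varepsilon^2$ to the value, and between $0$ and $\frac52\varepsilon^2$ to the spending. The value therefore falls by at most $2L\varepsilon^2\le2\varepsilon$, and the spending rises by at most $5L\varepsilon^2\le5\varepsilon$. Together with (20), this proves the lemma. ∎

## REFERENCES

[1] B. Song, H. Shah-Mansouri, and V. W. S. Wong, "Quality of sensing aware budget feasible mechanism for mobile crowdsensing," *IEEE Trans. on Wireless Communications*, 2017.

[2] P. Jalaly and É. Tardos, "Simple and efficient budget feasible mechanisms for monotone submodular valuations," *ACM Trans. on Economics and Computation*, vol. 9, no. 1, 2021. Numbering follows arXiv:1703.10681.

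[3] N. Anari, G. Goel, and A. Nikzad, "Mechanism design for crowdsourcing: An optimal 1−1/e competitive budget-feasible mechanism for large markets," in *Proc. of IEEE FOCS*, 2014. Numbering follows arXiv:1405.2452.

[4] Y. Singer, "Budget feasible mechanisms," in *Proc. of IEEE FOCS*, 2010.

[5] N. Chen, N. Gravin, and P. Lu, "On the approximability of budget feasible mechanisms," in *Proc. of ACM-SIAM SODA*, 2011.

[6] E. Balkanski, P. Garimidi, V. Gkatzelis, D. Schoepflin, and X. Tan, "Deterministic budget-feasible clock auctions," in *Proc. of ACM-SIAM SODA*, 2022.

[7] K. Han and P. Lu, "Improved budget-feasible mechanisms for submodular valuations: Beating 4 deterministically in linear time," arXiv:2612.47310, 2026.

[8] X. Bei, N. Chen, N. Gravin, and P. Lu, "Budget feasible mechanism design: From prior-free to Bayesian," in *Proc. of ACM STOC*, 2012.

[9] N. Gravin, Y. Jin, P. Lu, and C. Zhang, "Optimal budget-feasible mechanisms for additive valuations," *ACM Trans. on Economics and Computation*, vol. 8, no. 4, 2020.

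[10] I. Anagnostides, K. Bhawalkar, C. Liaw, A. Mehta, R. Paes Leme, Y. Teng, G. Velegkas, and W. Zheng, "Compensation design," arXiv:2607.14438, 2026.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific Journal of Mathematics*, vol. 6, no. 1, pp. 1–8, 1956.

[12] J. Beck and T. Fiala, "'Integer-making' theorems," *Discrete Applied Mathematics*, vol. 3, no. 1, pp. 1–8, 1981.

[13] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, and M. Sudan, "Derandomization of auctions," in *Proc. of ACM STOC*, 2005.

[14] R. B. Myerson, "Optimal auction design," *Mathematics of Operations Research*, vol. 6, no. 1, pp. 58–73, 1981.
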